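\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\net}{\mathsf{N}}
\newcommand{\pol}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE\bf The Time--Measurement Trade-off of Robust Tensor Train Recovery}
\author{Claude}
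\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An order-$N$ tensor with mode size $d$ and tensor train (TT) ranks at most $r$ has $D=d^N$ entries but only $O(Ndr^2)$ parameters. Roughly that many dense Gaussian measurements determine it, even with outliers, whereas the known polynomial-time methods with valid global guarantees use about $\sqrt D$. We study how computation trades against the number $m$ of measurements when the order is large. For any outlier fraction $p_s<1/2$ and any $m\ge (Ndr)^C$, where $C$ depends only on $p_s$, we give an algorithm that, with high probability, recovers every such tensor in time $m^C(2+N/\log m)^{CNdr^2}$ per bit of accuracy. The positions and values of the outliers may depend on the measurement operator, and neither an initial guess nor a condition number is involved. For fixed $d$ and $r$, this is time polynomial in $D$ from $D^\theta$ measurements, for every $\theta>0$. When $\log m$ is at most a small multiple of $N$, we match the exponent up to a constant factor in two restricted models of computation: statistical queries, and multilinear formulas of bounded width and any degree. For fixed $d,r$ and $1\ll\log m\ll N$, the logarithm of the optimal number of statistical queries is $(\frac12+o(1))(d-1)r^2N\log(N/\log m)$. Thus, in these models, $\mathrm{poly}(N)$ measurements do not permit cost polynomial in $D$. We also show that the TT-SVD spectral initialization, which has been claimed to succeed with $\mathrm{poly}(N)$ measurements, fails for rank-one tensors when $d$ is fixed and $m=o(\sqrt D)$.
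\end{abstract}

\section{Introduction}

Tensors of very high order and small mode size arise as quantum states of many particles and as quantized representations of long vectors. A basic task is to reconstruct such a tensor $\cX^\star\in\R^{d\times\cdots\times d}$, of order $N$, from
\begin{equation}\label{model}
\bm y=\cA(\cX^\star)+\bm s+\bm w,\qquad \cA(\cX)=\big(\ip{\cA_k}{\cX}\big)_{k=1}^m .
\end{equation}
Here the $\cA_k$ have independent standard Gaussian entries, the outlier vector $\bm s$ has at most $p_sm$ nonzero entries, and $\bm w$ is small dense noise, possibly zero. We assume that $\cX^\star$ belongs to the set $\TT_r$ of tensors with a tensor train (TT) representation \cite{Ose}
\[
\cX(s_1,\dots,s_N)=X_1(s_1)X_2(s_2)\cdots X_N(s_N),\qquad X_i(s_i)\in\R^{r_{i-1}\times r_i},\quad r_0=r_N=1,\quad r_i\le r.
\]
We write $D=d^N$. The input contains $mD$ numbers, so an efficient algorithm is one that runs in time polynomial in $m$ and $D$.

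Qin and Zhu \cite{QZ} initiated the study of this problem. They established an $\ell_1/\ell_2$-restricted isometry property (RIP) and the sharpness of the $\ell_1$ loss. These identify $\cX^\star$ from $O(Ndr^2\log N)$ measurements for any fixed $p_s<1/2$, when the outlier positions are independent of $\cA$. Their aim was an efficient algorithm whose measurement count is also polynomial in $N$, and they proposed subgradient methods started from a truncated spectral estimate. The guarantee stated for that estimate \cite[Theorem 4]{QZ} is incorrect, as Proposition~\ref{prop:spec} below shows. Without it, the best global polynomial-time guarantees that we know for all of $\TT_r$ need about $\sqrt D$ measurements, even without outliers \cite{MHWG}. The gap between $N\log N$ and $d^{N/2}$ is therefore open.

\paragraph{Our goals and main results}
We ask how much computation a given number of measurements requires. Our answer is that the cost is
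\begin{equation}\label{law}
\exp\Big(\Theta\Big(Ndr^2\,\log\frac{N}{\log m}\Big)\Big)\qquad\text{for }\ (Ndr)^C\le m\le e^{N/C}.
\end{equation}
The upper bound concerns the running time of an explicit algorithm. The lower bound holds in two restricted models.

First, Theorem~\ref{thm:alg} attains \eqref{law} uniformly over $\TT_r$, for any fixed $p_s<1/2$ and fully adversarial outliers. For fixed $d$ and $r$ it removes the $\sqrt D$ barrier: $D^\theta$ measurements suffice in polynomial time for every $\theta>0$. For $1/2\le p_s<1$ it returns a list of at most $1/(1-p_s)$ candidates. The geometric reason is that a net of \emph{constant} resolution on each factor, although it approximates no tensor well, has a convex hull that contains $D^{-\theta}$ times every unit tensor train.

Second, Theorem~\ref{thm:low} proves the lower bound in \eqref{law}, with its dependence on $d$ and $r$, for exact measurements without outliers. It covers statistical query (SQ) algorithms. It also covers multilinear formulas of bounded width, a class that includes power iterations and tensor network contractions run on fresh samples. For fixed $d,r$, Theorem~\ref{thm:sharp} finds the leading constant of the SQ exponent. It equals one half of the number of degrees of freedom. Table~\ref{tab} lists two special cases.

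\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Recovery from dense Gaussian measurements with $d,r,p_s$ fixed and $N\to\infty$. The last two rows concern restricted models and small $\theta$.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
Method & Measurements & Cost & Outliers\\\hline\hline
Balanced unfolding \cite{MHWG} & $O(\sqrt D)$ & $D^{O(1)}$ & none\\\hline
Global minimizer of the $\ell_1$ loss \cite{QZ} & $O(N\log N)$ & no bound & $p_s<1/2$, fixed positions\\\hline
Theorem~\ref{thm:alg} & $D^\theta$ & $D^{O(\log(2/\theta))}$ & $p_s<1/2$, arbitrary\\\hline
Theorem~\ref{thm:alg} & $N^C$ & $D^{O(\log\log D)}$ & $p_s<1/2$, arbitrary\\\hline\hline
Theorem~\ref{thm:low} & $D^\theta$ & $D^{\Omega(\log(1/\theta))}$ & none\\\hline
Theorem~\ref{thm:low} & $N^C$ & $D^{\Omega(\log\log D)}$ & none\\\hline
\end{tabular}
\end{table}

\paragraph{Related works}
Iterative hard thresholding \cite{RSS} and factorized gradient descent \cite{QWZ} for TT recovery rely on a sufficiently accurate truncation or starting point. For fixed order and growing $d$, the scale $\sqrt D$ is widely believed to be a computational barrier \cite{BM}, and subexponential-time trade-offs below it are known for tensor PCA \cite{BGL,WAM}. Fewer measurements suffice for designed sketches \cite{KVV}, and for tensor trains of bounded interaction order \cite{Shao}. We keep both the Gaussian operator and the whole class $\TT_r$.

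The closest precedents for our dictionary are the approximations of rank-one tensor norms by moments \cite{Bar} and by sphere coverings \cite{HHJL}. Its use in recovery follows the atomic norm framework \cite{CRPW}. When the outlier positions may depend on $\cA$, the $\ell_1$ loss breaks down at $p_s\approx0.239$ \cite{DMT,KP}. To pass this point we borrow polynomial certificates of anticoncentration from list-decodable regression \cite{KKK,RY}, singular vectors of conditional Hermite moments from \cite{DIKZ}, and the list-pruning argument of \cite{DKPPS}.

Our SQ bound uses the oracle of \cite{FGRVX} and a tensor-power argument in the spirit of \cite{BBHLS}. Lower bounds for tensor networks through flattening ranks appear in \cite{AKK}, and spectral algorithms built from tensor networks in \cite{MW}. Our hard distribution draws on Pisier's separated families of quantum expanders \cite{Pis}.

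\textbf{Notation}: Throughout, $N,d\ge2$ and logarithms are natural. Calligraphic letters denote tensors, which we identify with vectors when convenient. We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\Pi_{\mathsf C}$ for Euclidean projection onto a convex set $\mathsf C$. The letter $g$ is a standard Gaussian variable. Positive constants $c,C$ may change from line to line. Running time counts arithmetic operations, with singular value decompositions and projections onto a polytope with listed vertices treated as polynomial-time primitives.

\section{Coarse Dictionaries and a Lifted $\ell_1/\ell_2$-RIP}

\subsection{Tensor train decomposition}

Let $L(X_i)\in\R^{dr_{i-1}\times r_i}$ be the matrix obtained by stacking the slices $X_i(s)$. Every unit tensor in $\TT_r$ has a representation in which $r_i=\min\{r,d^i\}$ for $0<i<N$ and all $L(X_i)$ have orthonormal columns. To obtain it, enlarge the column spaces of the successive unfoldings to nested subspaces of these dimensions. Conversely, any such factors define a unit tensor in $\TT_r$. The difference of two elements of $\TT_r$ lies in $\TT_{2r}$.

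\subsection{A dictionary at exponentially small overlap}

A net that approximates every unit tensor train needs a resolution that shrinks with $N$. We only ask for its convex hull to contain a small multiple of each one.

\begin{lemma}[Coarse dictionary]\label{lem:net}
For $0<\epsilon\le1$ there is a set $\net=-\net$ of unit tensors, with $|\net|\le2(C/\epsilon)^{(d-1)r^2N}$, such that
\begin{equation}\label{hull}
\{\cX\in\TT_r:\|\cX\|_F\le1\}\subseteq\tau\conv\net,\qquad\tau=e^{\epsilon^2N}.
\end{equation}
A symmetric set of at most $(C/\epsilon)^{dr^2N}$ unit tensors satisfying \eqref{hull} can be listed in time $(C/\epsilon)^{O(dr^2N)}$.
\end{lemma}

The proof is in Appendix~\ref{app:net}. Taking $\tau$ to be a small power of $m$ gives $\epsilon^2\asymp(\log m)/N$, which explains \eqref{law}.

\subsection{The lifted $\ell_1/\ell_2$-RIP}

Let $h_\ell$ be the orthonormal Hermite polynomials. Let $\cH_\ell(\cA_k)\in(\R^D)^{\otimes\ell}$ be the symmetric tensor with $\ip{\cH_\ell(\cA_k)}{\cU^{\otimes\ell}}=h_\ell(\ip{\cA_k}{\cU})$ for all unit $\cU$. It satisfies $\E\ip{\cH_\ell(\cA_k)}{\cQ}^2\le\|\cQ\|_F^2$. For $\lambda\ge1$ define the symmetric polytopes
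\[
\pol_\ell=\lambda^\ell\conv\{\cZ_1\otimes\cdots\otimes\cZ_\ell:\ \cZ_1,\dots,\cZ_\ell\in\net\}.
\]

\begin{lemma}[Lifted RIP]\label{lem:rip}
Fix an integer $\ell_0\ge1$ and $0<\delta<1$. Except with probability $C_{\ell_0,\delta}\,\lambda^{\ell_0}(2+\log|\net|)^{(\ell_0+1)/2}m^{-1/2}$, both of the following hold:
\begin{align}
&\frac1m\sum_{k=1}^m|\ip{\cH_\ell(\cA_k)}{\cQ}|\le\|\cQ\|_F+1&&\text{for all }1\le\ell\le\ell_0\text{ and }\cQ\in\pol_\ell,\label{R1}\\
&\#\{k:|\ip{\cA_k}{\cU}|\le\delta/4\}\le\delta m&&\text{for all unit }\cU\in\pol_1.\label{R2}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:rip}. These are properties of $\cA$ alone, and the algorithm uses no other randomness.

\section{A Provably Correct Algorithm for Robust TT Recovery}

In this section $p_s<1$ is fixed, $\alpha=1-p_s$, and constants may depend on $p_s$.

\subsection{Descent directions}

Let $K=8/\alpha+1$. Given a residual vector $\bm e\in\R^m$, form the weighted moments
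\[
\cT_{\ell j}=\frac1m\sum_{k:\,|e_k|\le K}(e_k/K)^j\,\cH_\ell(\cA_k),\qquad1\le\ell\le\ell_0,\quad0\le j\le\ell_0 .
\]
Reshape each $\Pi_{\pol_\ell}(\cT_{\ell j})$ into a $D\times D^{\ell-1}$ matrix and compute its SVD. Let $\mathsf U(\bm e)$ consist of the left singular vectors, with both signs, whose singular values are at least $\eta/4$.

\begin{lemma}[Descent direction]\label{lem:dir}
There are an integer $\ell_0$ and $\eta,\beta\in(0,1]$, depending only on $p_s$, such that the following holds under \eqref{R1}. For every $\bm e$ we have $|\mathsf U(\bm e)|\le C$. Moreover, suppose that $\bm e=\cA(\cV)+\bm s+\bm w$, where
\[
\tfrac12\le\|\cV\|_F\le1,\qquad\cV\in\tfrac{\eta}{16}\pol_1,\qquad\|\bm s\|_0\le p_sm,\qquad\|\bm w\|_1\le\alpha\beta m/4 .
\]
Then some $\cU\in\mathsf U(\bm e)$ satisfies $\|\cV-\frac{\eta}{10}\cU\|_F\le q:=\sqrt{1-\eta^2/100}$.
\end{lemma}

The proof is in Appendix~\ref{app:dir}. We cannot tell which direction is the good one, but there are few enough to try them all.

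\subsection{The branching projected method}

Let $n_0=\lfloor1/\alpha\rfloor+1$, and fix $0<\delta<1$ with $n_0(\alpha-\delta)-\binom{n_0}2\delta>1$. Let $\net$ be the explicit dictionary of Lemma~\ref{lem:net} for rank $2r$, with the parameters
\[
\epsilon^2=\min\Big\{1,\frac{\log m}{4\ell_0N}\Big\},\qquad\Lambda=\frac{24}{\delta^2},\qquad\lambda=\frac{128(\Lambda+1)\tau\sqrt N}{\eta}.
\]
The method receives a bound $R_0\ge\|\cX^\star\|_F$ and a target accuracy $\varepsilon<R_0$. It starts from the single center $0$ and the radius $R=R_0$. While $R>\varepsilon$, it sets $R'=R/(2\Lambda+2)$ and performs the following round.
\begin{enumerate}
\item \emph{Branch.} For each center $\cZ_0$, let $\mathsf C=\cZ_0+R\tau\conv\net$ and begin with the list $\{\cZ_0\}$. For $t=0,1,\dots$, as long as $R_{(t)}:=q^tR>R'/(2\sqrt N)$, add to the list, for each of its current members $\cZ$, all the points
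\[
\Pi_{\mathsf C}\Big(\cZ+\frac\eta{10}R_{(t)}\,\cU\Big),\qquad\cU\in\mathsf U\Big(\frac{\bm y-\cA(\cZ)}{R_{(t)}}\Big).
\]
\item \emph{Truncate.} Apply the rank-$r$ TT-SVD to every member of every list.
\item \emph{Prune.} Keep the resulting tensors $\cZ$ for which $|y_k-\ip{\cA_k}{\cZ}|\le3R'/\delta$ holds for at least $(\alpha-\delta)m$ indices. Take as the new centers a maximal subset of them with pairwise distances greater than $\Lambda R'$. Halve $R$.
\end{enumerate}
The output is the last set of centers.

\begin{theorem}[Global linear convergence]\label{thm:alg}
For each $p_s<1$ there is a constant $C$ such that, if $m\ge(Ndr)^C$, the following holds with probability at least $1-m^{-1/8}$ over $\cA$. For all $\cX^\star\in\TT_r$, all $\bm s$ with $\|\bm s\|_0\le p_sm$, and all $\bm w$ with $\|\bm w\|_1/m\le\varepsilon/(C\sqrt N)$, the method returns at most $\lfloor1/(1-p_s)\rfloor$ tensors in $\TT_r$, one of which is within $\varepsilon$ of $\cX^\star$ in Frobenius norm. Its running time is at most
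\[
m^C\Big(2+\frac N{\log m}\Big)^{CNdr^2}\Big\lceil\log_2\frac{R_0}\varepsilon\Big\rceil .
\]
\end{theorem}

The proof is in Appendix~\ref{app:alg}. For $p_s<1/2$ the output is a single tensor. If $\bm w=0$, the accuracy is arbitrary. Only an upper bound on the ranks is used, and the singular values of $\cX^\star$ play no role.

\subsection{Truncated spectral initialization}

It is natural to ask whether one TT-SVD could replace the dictionary. The next result says that it cannot, however the measurements are truncated or weighted.

\begin{proposition}\label{prop:spec}
Fix $d$, and let $N\to\infty$ with $m=o(\sqrt D)$. Let $\cX^\star$ be a unit rank-one tensor, let $\bm w=0$, and let $\bm s$ be any fixed vector. Let $\cX^{(0)}$ be the rank-one TT-SVD of $\sum_kc_k\cA_k$, where $\bm c\ne0$ is any function of $\bm y$. Then
\[
\liminf_{N\to\infty}\ \Pb\big(\|\cX^{(0)}-\cX^\star\|_F\ge1/\sqrt2\big)\ge1/2 .
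\]
\end{proposition}

The proof is in Appendix~\ref{app:spec}. With $m=N^3$, Theorem 4 of \cite{QZ} would make this error tend to zero in probability. Its proof bounds the TT-SVD error by a norm that tests only low-rank directions, and this step is invalid because the SVDs also see the noise in all other directions. None of our proofs relies on \cite{QZ}.

\section{Matching Lower Bounds}

We now take $\bm s=\bm w=0$ and $\|\cX^\star\|_F=1$. Let $P_\cX$ be the law of one pair $(\cA_1,\ip{\cA_1}{\cX})$, and let $P_0$ be the law of $(\cA_1,g)$ with $g$ independent of $\cA_1$. Expectations under these laws are written $\E_\cX$ and $\E_0$.

\subsection{Two models of computation}

An \emph{SQ algorithm} adaptively submits $[0,1]$-valued measurable functions $\varphi$ of one pair. The oracle $\mathrm{VSTAT}(m)$ may answer with any number within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$ of $\mu=\E_{\cX^\star}\varphi$ \cite{FGRVX}. Spectral methods can outperform SQ algorithms on tensor problems \cite{DH}, so we treat a second model as well.

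A \emph{multilinear formula of width $W$} is a binary tree of any size. Each leaf receives its own independent batch of $m$ measurements and outputs $\frac1m\sum_k\phi(\cA_k,y_k)\in\R^W$. The map $\phi$ may depend on the leaf. It is measurable, has polynomial growth, and satisfies $\E_0\phi=0$. Each internal node applies an arbitrary bilinear map to the outputs of its children and returns a vector in $\R^W$. The root returns a scalar $F$, with $\E_0F^2>0$. As in the low-degree method, we measure success by
\[
\mathrm{SNR}(\cX)=(\E_\cX F)^2/\E_0F^2 .
\]
Examples are the coordinates of unnormalized power iterates, for unfoldings, Kikuchi matrices \cite{WAM} or the tensor power method, when each step uses fresh data.

\subsection{Spread distributions on tensor trains}

We call a distribution $\pi$ on the unit tensors of $\TT_r$ \emph{$(H,B)$-spread} if
\begin{equation}\label{spread}
\E_{\cX'\sim\pi}|\ip{\cX}{\cX'}|^u\le(B/u)^H\qquad\text{for all }u>0\text{ and all }\cX\text{ in the support of }\pi .
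\end{equation}

\begin{lemma}[Spread distributions]\label{lem:spread}
(a) There are universal constants $c,C$ such that, for $N\ge C\log(2r)$, some distribution is $(H,B)$-spread with $H\ge cNdr^2$ and $H/B\ge cN$.

(b) For fixed $d,r$ and $\gamma>0$ there is a constant $B$ such that, for all large $N$, some distribution is $(H,B)$-spread with $H\ge\frac12(1-\gamma)(d-1)r^2N$.
\end{lemma}

The proof is in Appendix~\ref{app:spread}. The difficulty in (a) is that two tensor trains could keep a large overlap through a small subspace of the bond space, which would involve only about $dr$ parameters per site. We prevent this by placing a quantum expander between consecutive random factors.

\subsection{The bounds}

\begin{theorem}[Lower bounds]\label{thm:low}
There are universal constants $c,C$ with the following property. Let $m\ge\max\{3,r\}$ and $N\ge C\log m$, and put $M=(N/\log m)^{cNdr^2}$. There is a distribution $\pi$ on the unit tensors of $\TT_r$ such that, for $\cX^\star\sim\pi$:
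\begin{enumerate}
\item[(i)] For a suitable $\mathrm{VSTAT}(m)$ oracle, the output $\widehat\cX$ of any randomized algorithm making $Q$ queries satisfies $|\ip{\widehat\cX}{\cX^\star}|>m^{-1/2}\|\widehat\cX\|_F$ with probability at most $(Q+1)/M$.
\item[(ii)] Every multilinear formula of width at most $M^{1/4}$ has $\mathrm{SNR}(\cX^\star)\le m^{-1/2}$ with probability at least $1-m^{-1/2}$.
\end{enumerate}
\end{theorem}

Let $Q^\star$ be the least number of $\mathrm{VSTAT}(m)$ queries with which some algorithm finds every unit $\cX^\star\in\TT_r$ to within $1/2$, with probability at least $2/3$, against every valid oracle.

\begin{theorem}[Sharp exponent]\label{thm:sharp}
Fix $d$ and $r$. If $m\to\infty$ and $\log m=o(N)$, then
\[
\log Q^\star=\Big(\frac12+o(1)\Big)(d-1)r^2N\log\frac N{\log m}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:low}.

The width bound is also tight up to the constant in the exponent. Take the dictionary with $\tau=m^{1/4}$, let $\cT_a=\frac1m\sum_ky_k\cA_k$ be computed from batch $a$, and put $F=\sum_{\cZ\in\net}\prod_{a=1}^n\ip{\cT_a}{\cZ}$ with $n$ even. This formula has width $|\net|$. By \eqref{hull}, $\E_{\cX^\star}F\ge\tau^{-n}$, while $\E_0F^2\le|\net|^2m^{-n}$. Hence $\mathrm{SNR}\ge m^{n/2}/|\net|^2$. For fixed $d,r$ and $m\ge N$, this is large already at degree $n=O(\log D)$. So a bound on the degree alone, of the usual kind, would not reveal the superpolynomial cost found here.

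\section{Conclusion}

For fixed mode size and rank, tensor trains can be recovered in polynomial time from $D^\theta$ Gaussian measurements for every $\theta>0$, with any fixed fraction of adversarial outliers below one half. For SQ algorithms and multilinear formulas, $D^{o(1)}$ measurements force superpolynomial cost, and \eqref{law} describes the transition. Outliers change only its constants.

Our constants are large, and the method is not intended for practical use. The lower bounds do not apply to all algorithms, and deriving them from a standard hardness assumption remains open. It would also be useful to know whether a factorized method with random restarts attains \eqref{law} with small memory.

\appendix

\section{Technical tools used in proofs}\label{app:tools}

We use the following published facts.
\begin{enumerate}
\item[(T1)] The rank-$r$ TT-SVD moves a tensor by at most $\sqrt{N-1}$ times its distance to $\TT_r$ \cite{Ose}.
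\item[(T2)] The $k$-dimensional subspaces of $\R^n$ have an $\epsilon$-net of size at most $(C/\epsilon)^{k(n-k)}$, in the spectral distance between projectors \cite{Sza}.
\item[(T3)] Let $\psi$ be $1$-Lipschitz, let $\omega_k$ be i.i.d., and let $\xi_k$ be independent random signs. For a class of functions $f$, symmetrization and contraction \cite{LT} give $\E\sup_f|\frac1m\sum_k\psi(f(\omega_k))-\E\psi(f(\omega_1))|\le4\,\E\sup_f|\frac1m\sum_k\xi_kf(\omega_k)|$.
\item[(T4)] A polynomial of degree $\ell$ in independent standard Gaussians and random signs has $L^u$ norm at most $u^{\ell/2}$ times its $L^2$ norm, for $u\ge2$ \cite{OD}.
\item[(T5)] There are universal $J$ and $c>0$ such that, for every $n$, some $n\times n$ unitaries $V_1,\dots,V_J$ satisfy $\sum_j\|V_j^*YV_j-Y\|_F^2\ge c\|Y\|_F^2$ for all traceless $Y$. For large $n$ see \cite{Has,Pis}. For the finitely many other $n$, use the clock and shift matrices.
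\item[(T6)] The order-$b$ tensors with TT ranks exactly $r_i=\min\{r,d^i,d^{b-i}\}$ form a smooth manifold of dimension $\sum_{i=1}^bdr_{i-1}r_i-\sum_{i=1}^{b-1}r_i^2$ \cite{HRS}.
\end{enumerate}
We also need a small-ball estimate. Let $z$ be uniform on the unit sphere of a real $n$-dimensional subspace, with $n\ge2$, and let $z_0$ be any point. The set $\{\|z-z_0\|_2\le t\}$ has diameter at most $2t$, so it has probability at most $(Ct)^{n-1}$. Therefore, for $v>0$,
\begin{equation}\label{cap}
\E e^{-v\|z-z_0\|_2^2}=\int_0^\infty e^{-t}\,\Pb\big(\|z-z_0\|_2^2\le t/v\big)\,dt\le(Cn/v)^{(n-1)/2}.
\end{equation}

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

For each $i$ choose a finite set $\mathsf S_i$ of $dr_{i-1}\times r_i$ matrices with orthonormal columns, such that every matrix $V$ of this kind satisfies $\|V-\widetilde VO\|\le\epsilon$ for some $\widetilde V\in\mathsf S_i$ and some orthogonal $O$. By (T2) and the choice of principal vectors, we can take
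\[
|\mathsf S_i|\le(C/\epsilon)^{r_i(dr_{i-1}-r_i)}\le(C/\epsilon)^{(d-1)r^2}.
\]
Let $\net$ consist of the tensor trains with $L(X_i)\in\mathsf S_i$ for all $i$, and their negatives.

Fix a unit $\cX\in\TT_r$ and any $\cT$. We replace the factors of $\cX$ from left to right. As a function of the $i$-th factor, $\ip{\cT}{\cX}=\ip{Y}{L(X_i)}\le\|Y\|_*$ for some matrix $Y$. Write the polar decomposition $Y=VS$ with $S\succeq0$, and choose $V'=\widetilde VO$ within $\epsilon$ of $V$. Then
\[
\tfrac12(V^\top V'+V'^\top V)=I-\tfrac12(V-V')^\top(V-V')\succeq(1-\epsilon^2/2)I,
\]
so $\ip{Y}{V'}\ge(1-\epsilon^2/2)\|Y\|_*$. Replace $L(X_i)$ by $\widetilde V$ and multiply the slices of the next factor on the left by $O$. This preserves orthonormality. For $i=N$, the matrix $O$ is a sign. After the sweep we obtain
\[
\max_{\cZ\in\net}\ip{\cT}{\cZ}\ge(1-\epsilon^2/2)^N\ip{\cT}{\cX}.
\]
Since $\cT$ is arbitrary and $1-\epsilon^2/2\ge e^{-\epsilon^2}$, separation gives \eqref{hull}.

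For the explicit version, consider $n\times k$ matrices with $k\le n$ and the grid of step $c\epsilon/\sqrt n$. Unbiased independent rounding of the entries of $V$ has expected spectral error at most $\epsilon/2$, by the usual bound for matrices with independent bounded entries \cite{Ver}. So some grid point is within $\epsilon/2$ of $V$, and its polar factor is within $\epsilon$ of $V$. By volume, at most $(C/\epsilon)^{nk}$ grid points have Frobenius norm at most $2\sqrt k$. Let $\mathsf S_i$ be the set of their polar factors. \qed

\section{Proof of Lemma~\ref{lem:rip}}\label{app:rip}

Apply (T3) to the functions $\ip{\cH_\ell(\cdot)}{\cQ}$ with $\cQ\in\pol_\ell$. The supremum on the right is attained at a vertex. It is thus $\lambda^\ell$ times a maximum of at most $|\net|^\ell$ polynomials of degree $\ell+1$, each with $L^2$ norm at most $m^{-1/2}$. By (T4) with $u=2+\ell\log|\net|$, the expected uniform deviation for any $1$-Lipschitz $\psi$ is at most
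\[
4e\,\lambda^\ell(2+\ell\log|\net|)^{(\ell+1)/2}m^{-1/2}.
\]
For \eqref{R1}, take $\psi(t)=|t|$, whose mean is at most $\|\cQ\|_F$. For \eqref{R2}, take $\ell=1$ and the $(4/\delta)$-Lipschitz function $\min\{1,(2-4|t|/\delta)_+\}$. It equals $1$ on $[-\delta/4,\delta/4]$ and has Gaussian mean at most $\delta/2$. Markov's inequality and a union bound finish the proof. \qed

\section{Proof of Lemma~\ref{lem:dir}}\label{app:dir}

\emph{Choice of constants.} Let $S_n=\sum_{\ell\le n}h_\ell(0)^2$. It tends to infinity because $h_{2j}(0)^2=\binom{2j}j4^{-j}$. The polynomial
\[
P(u)=S_n^{-1}\sum_{\ell\le n}h_\ell(0)h_\ell(u/2)
\]
has $P(0)=1$ and $\E P(2g)^2=1/S_n$. For $|e|\le K$ and $\sigma\in[\frac12,1]$, the density of $e-\sigma g$ is at most a constant $C_K$ times the density of $2g$. We can therefore fix $n\ge1$ such that
\begin{equation}\label{bump}
\E P(e-\sigma g)^2\le\alpha/8\qquad\text{for all }|e|\le K,\ \sigma\in[\tfrac12,1].
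\end{equation}
Choose $\beta\le1$ with $P^2\ge\frac12$ on $[-\beta,\beta]$, and put $\ell_0=2n$. Expand
\begin{equation}\label{expand}
P(e-\sigma t)^2=\E P(e-\sigma g)^2+\sum_{\ell=1}^{\ell_0}\sum_{j=0}^{\ell_0}c_{\ell j}(\sigma)(e/K)^jh_\ell(t).
\end{equation}
Choose $\eta\le1$ such that $\eta\sum_{\ell,j}|c_{\ell j}(\sigma)|\le\alpha/8$ for all $\sigma\in[\frac12,1]$.

\emph{Effect of the projection.} Let $\cT=\cT_{\ell j}$ and $\widehat\cT=\Pi_{\pol_\ell}(\cT)$. The weights in $\cT$ lie in $[-1,1]$, so \eqref{R1} gives $\ip{\cT}{\widehat\cT}\le\|\widehat\cT\|_F+1$. Also, $\ip{\cT-\widehat\cT}{\cQ-\widehat\cT}\le0$ for all $\cQ\in\pol_\ell$. Taking $\cQ=0$ yields $\|\widehat\cT\|_F^2\le\|\widehat\cT\|_F+1$. Using the symmetry of $\pol_\ell$, we conclude that
\begin{equation}\label{proj}
\|\widehat\cT\|_F\le2,\qquad|\ip{\cT-\widehat\cT}{\cQ}|\le4\quad\text{for all }\cQ\in\pol_\ell .
\end{equation}
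In particular, at most $64/\eta^2$ singular values reach $\eta/4$. This proves $|\mathsf U(\bm e)|\le C$.

\emph{Some moment sees the signal.} Put $\sigma=\|\cV\|_F$, $\cX=\cV/\sigma\in\frac\eta8\pol_1$, and $t_k=\ip{\cA_k}{\cX}$. By \eqref{R1}, $\frac1m\sum_k|t_k|\le2$. So at most $\alpha m/4$ indices have $|t_k|>8/\alpha$. At most $\alpha m/4$ have $|w_k|>\beta$, and at least $\alpha m$ have $s_k=0$. Hence at least $\alpha m/2$ indices satisfy both $|e_k-\sigma t_k|\le\beta$ and $|e_k|\le K$. All the other terms in the following sum are nonnegative, so
\[
\frac1m\sum_{k:\,|e_k|\le K}P(e_k-\sigma t_k)^2\ge\frac\alpha4 .
\]
By \eqref{bump} and \eqref{expand}, $|\ip{\cT_{\ell j}}{\cX^{\otimes\ell}}|\ge\eta$ for some $\ell,j$. Since $\frac8\eta\cX^{\otimes\ell}\in\pol_\ell$, the bound \eqref{proj} gives $|\ip{\widehat\cT}{\cX^{\otimes\ell}}|\ge\eta/2$ for this pair.

\emph{Extracting a direction.} Let $(\sigma_a,\cU_a)$ be the singular values and left singular vectors of the reshaped $\widehat\cT$. Then $\sum_a\sigma_a^2\ip{\cU_a}{\cX}^2\ge\eta^2/4$. The terms with $\sigma_a<\eta/4$ contribute at most $\eta^2/16$, and $\sum_a\sigma_a^2\le4$. So some $\cU\in\mathsf U(\bm e)$ has $\ip{\cU}{\cX}\ge\sqrt3\,\eta/8\ge\eta/5$. Finally,
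\[
\|\cV-\tfrac\eta{10}\cU\|_F^2\le\sigma^2-\frac{\sigma\eta^2}{25}+\frac{\eta^2}{100}\le1-\frac{\eta^2}{100}.\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Our parameters give $\tau^{\ell_0}\le m^{1/4}$ and $\log|\net|\le CN^2dr^2$. By Lemma~\ref{lem:rip}, properties \eqref{R1} and \eqref{R2} fail with probability at most $(Ndr)^{C'}m^{-1/4}$. This is at most $m^{-1/8}$ once $C\ge8C'$. Assume that both hold. Since $\lambda\ge\tau$, every unit tensor of $\TT_{2r}$ lies in $\pol_1$.

We show by induction that, at the start of each round, some center $\cZ_0\in\TT_r$ is within $R$ of $\cX^\star$. This is true initially. During a round, $R>\varepsilon$ and $R_{(t)}>R/(4(\Lambda+1)\sqrt N)$. For large $C$, the noise assumption therefore gives
\[
\|\bm w\|_1/m\le\min\{\alpha\beta R_{(t)}/4,\ R'\}.
\]

\emph{Branching.} By \eqref{hull}, the set $\mathsf C$ built on $\cZ_0$ contains $\cX^\star$. Suppose that a list member $\cZ\in\mathsf C$ is within $R_{(t)}$ of $\cX^\star$. If it is within $R_{(t)}/2$, it is already within $R_{(t+1)}$, since $q\ge1/2$. Otherwise $\cV=(\cX^\star-\cZ)/R_{(t)}$ has norm in $[\frac12,1]$, and
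\[
\cV\in\frac{2R\tau}{R_{(t)}}\conv\net\subseteq8(\Lambda+1)\tau\sqrt N\conv\net=\frac\eta{16}\pol_1 .
\]
Lemma~\ref{lem:dir} applies to the normalized residual. Projection onto $\mathsf C$ does not increase the distance to $\cX^\star$, so one of the new points is within $R_{(t+1)}$. When branching ends, some member is within $R'/(2\sqrt N)$ of $\cX^\star$. By (T1), its truncation $\cZ^\circ$ is within $R'$.

\emph{Pruning.} By \eqref{R1}, $\|\cA(\cX^\star-\cZ^\circ)+\bm w\|_1\le3R'm$. At most $\delta m$ entries of this vector exceed $3R'/\delta$ in magnitude, so $\cZ^\circ$ passes the test. By maximality, some new center is within $(\Lambda+1)R'=R/2$ of $\cX^\star$. This completes the induction.

Let $\cZ\ne\cZ'$ be new centers. At an index where both pass the test,
\[
|\ip{\cA_k}{\cZ-\cZ'}|\le6R'/\delta\le\tfrac\delta4\|\cZ-\cZ'\|_F .
\]
By \eqref{R2} there are at most $\delta m$ such indices. If there were $n_0$ centers, their passing sets would cover at least $[n_0(\alpha-\delta)-\binom{n_0}2\delta]m>m$ indices. So there are at most $\lfloor1/\alpha\rfloor$ centers.

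\emph{Running time.} A round has $O(\log N)$ branching steps, each of which multiplies the list size by at most a constant. It thus handles $N^{O(1)}$ points. Each point costs time polynomial in $m$, $D^{\ell_0}$ and $|\net|^{\ell_0}$. Both $D$ and $|\net|$, as well as the time to list $\net$, are at most $(2+N/\log m)^{O(Ndr^2)}$. There are $\lceil\log_2(R_0/\varepsilon)\rceil$ rounds. \qed

\section{Proof of Proposition~\ref{prop:spec}}\label{app:spec}

The components of the $\cA_k$ orthogonal to $\cX^\star$ are independent of $\cA(\cX^\star)$, and hence of $\bm c$. We can therefore write $\sum_kc_k\cA_k/\|\bm c\|_2=\cG+\zeta\cX^\star$, where $\cG$ is a standard Gaussian tensor and
\[
|\zeta|\le\|\cA(\cX^\star)\|_2+|\ip{\cG}{\cX^\star}|=O_\Pb(\sqrt m).
\]
Let $n=D/d$. The first unfolding is $Y=G+\zeta xv^\top\in\R^{d\times n}$, where $xv^\top$ is the unfolding of $\cX^\star$ and $x,v$ are unit vectors. Since $\|Gv\|_2=O_\Pb(1)$, we have $\|YY^\top-GG^\top\|=O_\Pb(m)=o_\Pb(\sqrt n)$.

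By the central limit theorem, $(YY^\top-nI)/\sqrt n$ converges in law to a $d\times d$ matrix from the Gaussian orthogonal ensemble. The limit has simple spectrum and a uniformly distributed top eigenvector. The first TT-SVD factor $u$ is the top eigenvector of $YY^\top$. Thus $\ip{u}{x}^2$ converges in law to the square of one coordinate of a uniform unit vector, which is below $1/2$ with probability at least $1/2$. The claim follows from $\|\cX^{(0)}-\cX^\star\|_F^2\ge1-\ip{u}{x}^2$. \qed

\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

\emph{Part (a), $r=1$.} Take a product of independent uniform unit vectors. For unit $x,x'$ we have $|\ip{x}{x'}|\le\max_\pm e^{-\|x\pm x'\|_2^2/2}$. So \eqref{cap} gives \eqref{spread} with $H=N(d-1)/2$ and $B=Cd$.

\emph{Part (a), $r\ge2$: the construction.} Put $n=\lfloor r/2\rfloor$, and let $V_1,\dots,V_J$ be as in (T5). A \emph{cell} consists of $J+1$ sites with complex $n\times n$ slices. Site $j\le J$ has the slices $I/\sqrt2$ and $V_j/\sqrt2$, and its other slices are zero. The last site has the slices
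\[
I/\sqrt2,\qquad U_1/\sqrt{2(d-1)},\ \dots,\ U_{d-1}/\sqrt{2(d-1)},
\]
where the $U_s$ are independent Haar unitaries.

Concatenate $b$ independent cells. Let the entries of $\cX$ be the real and imaginary parts of the entries of $n^{-1/2}$ times the product of the slices. Encode the row index in the first $\lceil\log_2r\rceil$ sites. Encode the column index and the choice of real or imaginary part in the last $\lceil\log_2r\rceil$ sites. Fix any unused sites to a basis vector. The resulting real tensor has TT ranks at most $2n\le r$. For $N\ge C\log(2r)$ we can take $b\ge cN$.

For two such tensors, with slices $X_i(s)$ and $X_i'(s)$, define $E_i(Y)=\sum_sX_i(s)^*YX_i'(s)$. Then
\[
\ip{\cX}{\cX'}=n^{-1}\operatorname{Re}\tr\big(E_{b(J+1)}\circ\cdots\circ E_1(I)\big).
\]
In particular, $\|\cX\|_F=1$. Moreover, $|\ip{\cX}{\cX'}|$ is at most the product, over the cells, of the norms of the cell maps as operators on $(\mathbb C^{n\times n},\|\cdot\|_F)$.

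\emph{The norm of a cell map.} Put
\[
\Delta^2=\frac1{(d-1)n}\sum_s\|U_s-U_s'\|_F^2\le4 .
\]
We claim that the norm is at most $e^{-c\Delta^2}$. Let $\|Y_0\|_F=1$, let $Y_j$ be its image after $j$ sites, and put $\kappa=1-\|Y_{J+1}\|_F^2$. Each site map is an average of isometries, so the variance identity gives
\begin{align*}
\|Y_{j-1}\|_F^2-\|Y_j\|_F^2&=\|Y_j-Y_{j-1}\|_F^2=\tfrac14\|V_j^*Y_{j-1}V_j-Y_{j-1}\|_F^2\qquad(j\le J),\\
\|Y_J\|_F^2-\|Y_{J+1}\|_F^2&\ge\frac1{4(d-1)}\sum_s\|Y_J-U_s^*Y_JU_s'\|_F^2 .
\end{align*}
Each left side is at most $\kappa$. The first line and the triangle inequality give $\|V_j^*Y_JV_j-Y_J\|_F\le(2J+2)\sqrt\kappa$ for every $j\le J$. By (T5), $Y_J=aI/\sqrt n+Y'$ with $Y'$ traceless and $\|Y'\|_F\le C\sqrt\kappa$. Hence $|a|^2\ge1-C\kappa$, and the second line gives $|a|\Delta\le C\sqrt\kappa$. If $|a|^2\ge1/2$, then $\kappa\ge c\Delta^2$. Otherwise $\kappa\ge c\ge c\Delta^2/4$. This proves the claim.

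\emph{Averaging.} Expose the columns of a Haar unitary $U'$ one at a time. Each of the first $\lceil n/2\rceil$ columns is conditionally uniform on the unit sphere of a real subspace of dimension between $n+1$ and $2n$. By \eqref{cap} and the trivial bound $1$, for any fixed $U$,
\[
\E e^{-v\|U-U'\|_F^2}\le\min\{1,Cn/v\}^{n^2/4}.
\]
Take $v=cu/((d-1)n)$ and multiply over the $b(d-1)$ independent unitaries. We obtain \eqref{spread} with $H=b(d-1)n^2/4$ and $B=C(d-1)n^2$.

\emph{Part (b).} By (T6), the unit tensors of order $b$ and ranks at most $r$ contain a smooth manifold of dimension $k_b=(d-1)r^2b-O_{d,r}(1)$. Take a compact patch that is bi-Lipschitz to a cube and on which all inner products are nonnegative. Give it the image of the uniform measure. A ball of radius $t$ then has measure at most $C_bt^{k_b}$, and $\ip{\cX}{\cX'}\le e^{-\|\cX-\cX'\|_F^2/2}$. Integrating as in \eqref{cap} gives \eqref{spread} with exponent $k_b/2$ and some constant $B_b$.

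Now take the tensor product of $\lfloor N/b\rfloor$ independent blocks and fix the remaining sites. The product lies in $\TT_r$, and overlaps multiply. So $H=\lfloor N/b\rfloor k_b/2$ and $B=B_b$. It remains to choose $b$ large in terms of $d,r,\gamma$. \qed

\section{Proofs of Theorems~\ref{thm:low} and \ref{thm:sharp}}\label{app:low}

Let $\pi$ be $(H,B)$-spread, let $m\ge3$, and assume $H\ge4\log m$. We prove statements (i) and (ii) of Theorem~\ref{thm:low} with $M$ replaced by
\begin{equation}\label{M0}
M_0=\Big(\frac H{8eB\log m}\Big)^H .
\end{equation}

\paragraph{Overlap moments.}
Write $\rho=\ip{\cX}{\cX'}$ and
\[
\mu_t=\sup_{\cX\in\operatorname{supp}\pi}\E_{\cX'\sim\pi}\Big(\frac{|\rho|}{1-|\rho|}\Big)^t .
\]
If $|\rho|=e^{-S}$, then $|\rho|/(1-|\rho|)\le e^{-S/2}/S$. Also $S^{-t}=\Gamma(t)^{-1}\int_0^\infty u^{t-1}e^{-uS}du$. So for integers $1\le t\le H/2$, \eqref{spread} gives
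\[
\mu_t\le\frac{B^H}{\Gamma(t)}\int_0^\infty\frac{u^{t-1}\,du}{(t/2+u)^H}=\Big(\frac{2B}t\Big)^H\Big(\frac t2\Big)^t\frac{\Gamma(H-t)}{\Gamma(H)}\le\Big(\frac{2B}t\Big)^H .
\]
Put $j=\lfloor H/(4\log m)\rfloor$. Then $j\ge1$, $j\ge H/(8\log m)$, $2j\le H/2$ and $m^{4j}\le e^H$. Hence
\begin{equation}\label{mu}
m^{4j}\mu_{2j}\le1/M_0,\qquad\mu_t\le\mu_{2j}^{t/(2j)}\quad(t\le2j),
\end{equation}
where the second bound is Jensen's inequality.

\paragraph{The main inequality.}
Let $\varphi$ be a measurable function of $t\le2j$ pairs, with polynomial growth. Put $\Delta_\varphi(\cX)=\int\varphi\,d(P_\cX-P_0)^{\otimes t}$. We claim that
\begin{equation}\label{key}
\E_{\cX\sim\pi}\,\Delta_\varphi(\cX)^2\le\mu_t\,\|\varphi\|_{L^2(P_0^{\otimes t})}^2 .
\end{equation}
First let $\varphi$ be a polynomial of degree at most $n$. Average over the components orthogonal to $\cX$ and expand in Hermite polynomials. This shows that $\Delta_\varphi(\cX)=\ip{\varphi}{f_\cX^{\otimes t}}_{L^2(P_0^{\otimes t})}$, where
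\[
f_\cX(\cA_1,y)=\sum_{\ell=1}^nh_\ell(y)\,h_\ell(\ip{\cA_1}{\cX}),\qquad\ip{f_\cX}{f_{\cX'}}_{L^2(P_0)}=\sum_{\ell=1}^n\rho^\ell .
\]
The Gram kernel of the family $f_\cX^{\otimes t}$ is thus bounded in absolute value by $(|\rho|/(1-|\rho|))^t$. The Schur test gives \eqref{key}.

For general $\varphi$, consider the finite measure $\nu=\int(P_\cX+P_0)^{\otimes t}d\pi(\cX)$. It has exponential moments, so polynomials are dense in $L^2(\nu)$. Both sides of \eqref{key} are continuous in the norm of $L^2(\nu)$, which proves the claim.

\paragraph{Statistical queries.}
Let $\varphi$ be a function of one pair. Apply \eqref{key} to $(\varphi-\E_0\varphi)^{\otimes2j}$. By Markov's inequality and \eqref{mu},
\begin{equation}\label{rare}
\pi\Big(\Delta_\varphi^2>\frac{\Var_0\varphi}{2m}\Big)\le(2m)^{2j}\mu_{2j}\le\frac1{M_0}.
\end{equation}
Let the oracle answer $\mu_\circ=\E_0\varphi$ whenever this is valid, and the true mean $\mu$ otherwise. If $\mu_\circ$ is invalid, then $|\Delta_\varphi|>1/m$ and $m\Delta_\varphi^2>\mu(1-\mu)$. In that case
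\[
\Var_0\varphi\le\mu_\circ(1-\mu_\circ)\le\mu(1-\mu)+|\Delta_\varphi|<2m\Delta_\varphi^2 .
\]
Fix the random seed, and follow the run in which every answer is $\E_0\varphi$. Its queries and its output $\widehat\cX$ do not depend on $\cX^\star$. By \eqref{rare}, the actual run differs from it with probability at most $Q/M_0$. Now apply \eqref{rare} to $\varphi=y\ip{\cA_1}{\widehat\cX}$, for which $\Delta_\varphi(\cX)=\ip{\widehat\cX}{\cX}$ and $\Var_0\varphi=\|\widehat\cX\|_F^2$. This adds at most $1/M_0$ and proves (i).

\paragraph{Multilinear formulas.}
Suppose the formula has $n$ leaves and width $W\le M_0^{1/4}$. Let $f$ be the function of $n$ pairs that it computes when each batch has size one. By multilinearity, independence and $\E_0\phi=0$,
\[
\E_\cX F=\int f\,dP_\cX^{\otimes n},\qquad\E_0F^2=m^{-n}\|f\|_{L^2(P_0^{\otimes n})}^2 .
\]
We group the leaves as follows. Repeatedly choose a lowest node that has at least $j$ ungrouped leaves below it. Make those leaves a group, and cut the edge above the node if there is one. Any leaves left at the end form one more group. Each group has at most $2j$ leaves, and at most $n/j$ edges are cut. Let the groups have sizes $t_1,\dots,t_b$, so that $b\le n$.

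Each group lies in its own component of the cut tree. If that component touches $e_a$ cut edges, the flattening of the coefficient tensor of $f$ between group $a$ and the other leaves has rank at most $W^{e_a}$. Hence $f\in\mathsf V_1\otimes\cdots\otimes\mathsf V_b$, where $\mathsf V_a$ is a space of functions of the pairs in group $a$, and
\[
\prod_a\dim\mathsf V_a\le W^{2n/j}.
\]
Functions in $\mathsf V_a$ have $P_0$-mean zero in each argument, so their $P_\cX^{\otimes t_a}$-mean is $\Delta_\varphi(\cX)$. Choose an $L^2(P_0^{\otimes t_a})$-orthonormal basis $(\varphi_{ai})_i$ of each space. Functions of norm zero can be discarded, since by \eqref{key} they have $\Delta_\varphi=0$ for $\pi$-almost every $\cX$. The Cauchy--Schwarz inequality gives
\[
\mathrm{SNR}(\cX)\le m^n\prod_{a=1}^b\sum_i\Delta_{\varphi_{ai}}(\cX)^2 .
\]
By H\"older's inequality, \eqref{key} and \eqref{mu},
\[
\E_\pi\,\mathrm{SNR}^{1/b}\le\Big(m^n\prod_a\mu_{t_a}\dim\mathsf V_a\Big)^{1/b}\le\Big(m\,(W^4\mu_{2j})^{1/(2j)}\Big)^{n/b}\le m^{-n/b}\le\frac1m .
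\]
If $\mathrm{SNR}>m^{-1/2}$, then $\mathrm{SNR}^{1/b}>m^{-1/2}$. Markov's inequality proves (ii).

\paragraph{Proof of Theorem~\ref{thm:low}.}
Use Lemma~\ref{lem:spread}(a), which applies because $N\ge C\log m$ and $m\ge\max\{3,r\}$. For large $C$ we have $H\ge4\log m$, and \eqref{M0} is at least $(N/\log m)^{H/2}$. \qed

\paragraph{Proof of Theorem~\ref{thm:sharp}.}
An estimate within $1/2$ of $\cX^\star$ has normalized correlation at least $\sqrt3/2$ with it. So (i) gives $Q^\star+1\ge\frac23M_0$. With the distribution of Lemma~\ref{lem:spread}(b),
\[
\log M_0\ge\tfrac12(1-\gamma)(d-1)r^2N\Big(\log\frac N{\log m}-O_{d,r,\gamma}(1)\Big).
\]
Letting $\gamma\to0$ after $N\to\infty$ proves the lower bound.

For the upper bound, use the smaller dictionary of Lemma~\ref{lem:net} with $\epsilon^2=(\log m)/(4N)$, so that $\tau=m^{1/4}$. For each $\cZ\in\net$, query the indicator of $y\ip{\cA_1}{\cZ}>0$. Its mean is $\frac12+\frac1\pi\arcsin\ip{\cZ}{\cX^\star}$, and for $m\ge4$ the tolerance is at most $1/(2\sqrt m)$. Output any unit $\widehat\cX\in\TT_r$ whose own means are this close to all the answers. Then $|\ip{\cZ}{\widehat\cX-\cX^\star}|\le\pi/\sqrt m$ for all $\cZ\in\net$. Since $\widehat\cX-\cX^\star\in2\tau\conv\net$, we get $\|\widehat\cX-\cX^\star\|_F^2\le2\pi m^{-1/4}\to0$. The number of queries is $|\net|\le2(CN/\log m)^{(d-1)r^2N/2}$. \qed

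\end{document}
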